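# How Many Sample Sets Determine the Sample-Independent Critical Lifting?

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample-independent critical lifting of Zhang, Zhang and Luo is an intersection of critical sets of a wider network, taken over infinitely many sample sets. We ask how many of these sample sets are needed. For tanh networks of any depth and every irreducible parameter, the answer is governed by one integer $\kappa$: the largest ratio between the two widths adjacent to a widened layer, rounded up. Fewer than $\kappa$ sample sets always share sample-dependent lifted critical points, whatever their sizes and labels. The number of generic sample sets needed is $\kappa$, except in an explicit borderline case where it is $\kappa+1$. In the borderline case we construct $\kappa$ sample sets that suffice, for all one hidden layer networks and for a class of deep ones. For sufficiently contracting architectures we also find the exact generic dimension of the intersection when too few sample sets are used.

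## 1 Introduction

The loss landscape of a neural network is shaped by both its architecture and its training samples, and it is hard to tell which features come from which. The Embedding Principle [19, 20] identifies some that come from the architecture alone: critical points of a narrower network reappear in every wider one, for all samples.

Zhang, Zhang and Luo [18] made this distinction precise. Let $\theta$ be a parameter of a narrower network that is critical for a sample set $S$. Let $\mathcal C_{\theta,S}$ be the set of critical points of a wider network with the same output function. The *sample-independent critical lifting* $\tau(\theta)$ is the intersection of $\mathcal C_{\theta,S}$ over all such $S$. They show that labels can be chosen to make $\mathcal C_{\theta,S}$ strictly larger than $\tau(\theta)$.

This raises a question about the definition itself: **how many sample sets does the intersection need in order to reach $\tau(\theta)$?** One well-chosen set might be enough. Alternatively, the number might grow with the wider network, or be infinite.

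We study this question for tanh networks and irreducible $\theta$. Let $m_0,\dots,m_{L+1}$ be the widths of the *narrower* network, including input and output, and put

$$
\kappa=\max_{l\text{ widened}}\left\lceil \max\left\{\frac{m_{l-1}}{m_{l+1}},\frac{m_{l+1}}{m_{l-1}}\right\}\right\rceil . \tag{1}
$$

Call a widened layer *tight* if $m_{l-1}=\kappa\, m_{l+1}$. We prove the following.

- **(a)** Fewer than $\kappa$ sample sets never suffice. In particular, if some widened layer has $m_{l-1}\ne m_{l+1}$, then *every* sample set for which $\theta$ is critical has sample-dependent lifted critical points.
- **(b)** Generic $\kappa$ sample sets always cut out $\tau(\theta)$ in a neighborhood of it. They do so globally if and only if no layer is tight, and generic $\kappa+1$ sample sets always do. Neither these numbers nor the sample size we use depends on how many neurons the widened layers receive.
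- **(c)** For one hidden layer, the least number of sample sets is exactly $\kappa$, even when the layer is tight. The same holds at any depth if only the last hidden layer is tight and the earlier weight matrices have full row rank.
- **(d)** We bound the dimension of the intersection from below for all sample sets. The bound is generically exact when the widths decrease fast enough.

## 2 Related Works

**Embedding Principle.** Critical points obtained by splitting neurons go back to Fukumizu and Amari [7]. They are studied further in [8, 12, 13, 19, 20], and Ding, Li and Sun [5] classify them into minima and saddles for one hidden layer. The three ways of adding a neuron in Section 4.1 are those of Fukumizu et al. [8]. The link between preserving criticality and the span of parameter derivatives appears in [16].

**Sample dependence of critical points.** The existence theorems of [18] choose the labels to fit a given wider parameter. The closest result valid for all labels is in [17]. For one hidden layer, scalar output and odd activation, it shows that the admissible incoming weights of an unused neuron form a set of dimension $d-1$, where $d$ is the input dimension. This is the one-sample-set, shallow, scalar case of our lower bounds. To our knowledge, the number of sample sets needed to recover $\tau(\theta)$ has not been considered. Analogous questions concern the number of environments in invariant risk minimization [2] and the number of measurements in quantum tomography, where topological lower bounds also occur [10].

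**Identifiability.** Fefferman [6] and Vlačić and Bölcskei [15] proved that deep tanh networks are identifiable from their output functions. Grohs and Trödler [9] proved that the parameter derivatives are linearly independent at irreducible parameters. We need variants of these facts that allow redundant neurons, and we derive them from a theorem of Ax [3]. That theorem has also been applied to attention networks [11]. Our treatment of generic inputs follows Sontag [14] and Amir et al. [1].

## 3 Preliminaries

The dimension of a set is the largest dimension of an analytic submanifold contained in it. Real analytic sets are locally connected and are countable unions of analytic submanifolds [4]. We write $\nabla$ for both gradients and Jacobian matrices.

### 3.1 Fully Connected Neural Networks

As in [18], networks have no biases. Unless stated otherwise, $\sigma=\tanh$. A network with $L$ hidden layers and widths $m_0=d,m_1,\dots,m_L,m_{L+1}=D$ has parameter $\theta=(W^{(l)})_{l=1}^{L+1}\in\mathbb R^N$. It is defined by

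$$
H^{(0)}=x,\qquad Z^{(l)}=W^{(l)}H^{(l-1)},\qquad H^{(l)}=\sigma(Z^{(l)}),\qquad H=Z^{(L+1)}.
$$

The matrices $J^{(l)}=\partial H/\partial Z^{(l)}$ are functions of $x$ and satisfy

$$
J^{(L+1)}=I_D,\qquad J^{(l)}=J^{(l+1)}W^{(l+1)}\operatorname{diag}\sigma'(Z^{(l)}). \tag{2}
$$

The parameter derivatives of $H$ span the function space

$$
T(\theta)=\Big\{\sum_{l=1}^{L+1}J^{(l)}B_lH^{(l-1)}:\ B_l\in\mathbb R^{m_l\times m_{l-1}}\Big\}. \tag{3}
$$

When a hidden layer $l$ is fixed, we abbreviate

$$
p=m_{l-1},\qquad q=m_{l+1},\qquad h=H^{(l-1)},\qquad J=J^{(l+1)}.
$$

Neuron $u$ of that layer has incoming weight $w_u\in\mathbb R^p$, a row of $W^{(l)}$, and outgoing weight $a_u\in\mathbb R^q$, a column of $W^{(l+1)}$. We set $P_l=\{0,\pm w_1,\dots,\pm w_{m_l}\}$.

**Assumption 3.1.** The parameter $\theta$ is *irreducible*: in each hidden layer, all $a_u$ are non-zero, and the $w_u$ are non-zero and distinct up to sign.

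This excludes only finitely many proper linear subspaces. We fix such a $\theta$ and write $T=T(\theta)$.

The wider network has the same depth and widths $m_l'=m_l+K_l$, with $K_0=K_{L+1}=0$. Its parameter size is $N'$, and its quantities carry primes. Layer $l$ is *widened* if $K_l>0$. We assume that at least one layer is widened.

### 3.2 Loss Function

A sample set $S=(x_i,y_i)_{i=1}^n$ has loss $R_S=\sum_i\ell(H(x_i),y_i)$. We use the range hypothesis of [18], which holds for the square loss.

**Assumption 3.2.** The function $\ell$ is differentiable in its first argument. For every $z\in\mathbb R^D$, the range of $\partial_1\ell(z,\cdot)$ contains a neighborhood of $0$.

The *residuals* of $S$ are $e_i=\partial_1\ell(H(\theta,x_i),y_i)$. They define the functional

$$
\mu_S(f)=\sum_{i=1}^n e_i\cdot f(x_i).
$$

A parameter $\theta'$ with the same output function as $\theta$ is critical for $R_S$ exactly when $\mu_S$ vanishes on $T(\theta')$. We write this as $\mu_S\perp T(\theta')$.

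Call any functional of the displayed form *finite*. By Assumption 3.2, every finite functional is a positive multiple of some $\mu_S$. Scaling does not affect the condition $\mu_S\perp T(\theta')$, so we may specify sample sets by their inputs and residuals.

For inputs $X=(x_i)_{i=1}^n$, let $\mathcal E(X)\subseteq\mathbb R^{nD}$ be the linear space of residuals that make $\theta$ critical.

**Definition 3.1 (generic sample sets).** A property holds for *generic $k$ sample sets of size $n$* if, for almost all inputs $X_1,\dots,X_k\in\mathbb R^{nd}$, it holds for almost all residuals in $\prod_j\mathcal E(X_j)$.

For the square loss, this means almost all labels for which $\theta$ is critical.

## 4 Determining the Lifting with Finitely Many Sample Sets

Following [18], let $\mathcal S(\theta)$ be the collection of sample sets for which $\theta$ is critical, and put

$$
\mathcal C_{\theta,S}=\{\theta':H(\theta',\cdot)=H(\theta,\cdot),\ \nabla R_S(\theta')=0\},\qquad
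\tau(\theta)=\bigcap_{S\in\mathcal S(\theta)}\mathcal C_{\theta,S}.
$$

The points of $\mathcal C_{\theta,S}\setminus\tau(\theta)$ are the *sample-dependent* lifted critical points.

**Definition 4.1 (determining and isolating sample sets).** For $\mathbf S=(S_1,\dots,S_k)\in\mathcal S(\theta)^k$, put $\mathcal C_{\mathbf S}=\bigcap_j\mathcal C_{\theta,S_j}$. We say that $\mathbf S$ *determines* the lifting if $\mathcal C_{\mathbf S}=\tau(\theta)$. It *isolates* the lifting if these two sets agree in a neighborhood of $\tau(\theta)$.

### 4.1 Reduction to One Added Neuron

For a hidden layer $l$, define the odd analytic map

$$
\Phi_{l,S}:\mathbb R^p\to\mathbb R^q,\qquad
\Phi_{l,S}(w)=\sum_i\sigma(w\cdot h(x_i))\,J(x_i)^{\mathsf T}e_i .
$$

If $S\in\mathcal S(\theta)$, then criticality in $W^{(l+1)}$ and $W^{(l)}$ gives

$$
\Phi_{l,S}(w_u)=0,\qquad a_u^{\mathsf T}\nabla\Phi_{l,S}(w_u)=0\qquad\text{for all }u. \tag{4}
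$$

For a tuple $\mathbf S$, put

$$
\Phi_l=(\Phi_{l,S_j})_{j=1}^k:\mathbb R^p\to\mathbb R^{kq},\qquad
\mathcal N_l(w)=\{c\in\mathbb R^q:c^{\mathsf T}\nabla\Phi_{l,S_j}(w)=0\text{ for all }j\}.
$$

If layer $l$ is widened, let $\theta[w,c]$ be the parameter in which one new neuron of that layer has incoming weight $w$ and outgoing weight $c$, and all other new weights are zero. We use it in three cases, each of which preserves the output function:

- $c=0$, with $w$ arbitrary;
- $w=0$, with $c$ arbitrary;
- $w=w_u$, with $c$ arbitrary and $a_u$ replaced by $a_u-c$.

**Proposition 4.1.1 (layerwise criterion).** Let $\mathbf S\in\mathcal S(\theta)^k$.

**(a)** The point $\theta[w,c]$ lies in $\mathcal C_{\mathbf S}$ if and only if $\Phi_l(w)=0$ and $c\in\mathcal N_l(w)$. It lies in $\tau(\theta)$ if and only if either $w\in P_l$ and $c=0$, or $w=w_u$ and $c\in\mathbb Ra_u$.

**(b)** The tuple $\mathbf S$ determines the lifting if and only if every widened layer satisfies

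$$
(\mathrm{In}_l)\quad\Phi_l^{-1}(0)=P_l,\qquad\qquad
(\mathrm{Out}_l)\quad\mathcal N_l(0)=\{0\}\ \text{ and }\ \mathcal N_l(w_u)=\mathbb Ra_u\text{ for all }u.
$$

**(c)** It isolates the lifting if and only if, at every widened layer, $(\mathrm{Out}_l)$ holds and the points of $P_l$ are isolated zeros of $\Phi_l$.

*Proof.* A pass from input to output shows that a point of $\mathcal C_{\mathbf S}$ has no new features. A pass in the other direction shows that its matrices $J'^{(l)}$ have no new columns, up to linear combination. The details are in Appendix A.2. ∎

### 4.2 Too Few Sample Sets

**Theorem 4.2.1 (unavoidable sample dependence).** Let $k<\kappa$. For every $\mathbf S\in\mathcal S(\theta)^k$, the null embedding $\theta[0,0]\in\tau(\theta)$ is a limit of points of $\mathcal C_{\mathbf S}\setminus\tau(\theta)$. Thus $\mathbf S$ neither determines nor isolates the lifting.

*Proof.* By (1), some widened layer has $kq<p$ or $kp<q$.

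If $kq<p$, the Borsuk–Ulam theorem gives a zero $w$ of the odd map $\Phi_l$ on every sphere about the origin. For small radii, $w\notin P_l$. Proposition 4.1.1(a) then gives $\theta[w,0]\in\mathcal C_{\mathbf S}\setminus\tau(\theta)$.

If $kp<q$, then $\mathcal N_l(0)$ is defined by $kp$ linear equations in $q$ unknowns, so it contains some $c\ne0$. Hence $\theta[0,\varepsilon c]\in\mathcal C_{\mathbf S}\setminus\tau(\theta)$ for every $\varepsilon\ne0$. ∎

**Remark 4.1.** The first case does not follow from counting equations. Take $\sigma=\exp$ and $L=D=1$, and expand

$$
\prod_u\sum_{j=1}^d\big(\exp(w_j)-\exp((w_u)_j)\big)^2=\sum_i e_i\exp(w\cdot x_i),
$$

where $w_j$ denotes the $j$-th coordinate of the variable $w$. This function vanishes only at the neuron weights $w_u$, and its gradient vanishes there. So $\theta$ is critical for the resulting sample set, and every lifted critical point uses only these incoming weights. For this activation, one sample set determines the lifting in every dimension. For tanh, at least $d$ are needed.

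The next result measures the size of the intersection.

**Theorem 4.2.2 (dimension).** For every $k$ and every $\mathbf S\in\mathcal S(\theta)^k$,

$$
\dim\mathcal C_{\mathbf S}\ \ge\ \sum_{l=1}^L K_l\max\{m'_{l-1}-k\,m_{l+1},\,0\}.
$$

If every widened layer has $m_{l-1}\ge(k+1)m_{l+1}$, equality holds for generic $k$ sample sets of any size $n>2N'$.

**Remark 4.2.** For $k=1$, the exact value is $\sum_lK_l(m_{l-1}-m_{l+1})+\sum_lK_lK_{l-1}$. For comparison, [19] estimates the dimension produced by critical embeddings, in networks with biases, as $\sum_lK_l+\sum_lK_lK_{l-1}$. When $L=D=1$ we recover the value $K_1(d-1)$ from [17].

*Proof.* For the lower bound we apply Borsuk–Ulam layer by layer. For the upper bound we stratify the output-preserving parameters according to which neurons coincide. See Appendix A.2. ∎

### 4.3 Enough Sample Sets

Put $n_0=N+\max_{1\le l\le L}(m_{l-1}+1)(m_{l+1}+1)$. This number depends only on the narrower network.

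**Theorem 4.3.1 (generic sample sets).** Fix a sample size $n\ge n_0$.

**(a)** Generic $\kappa$ sample sets isolate the lifting.

**(b)** If no layer is tight, generic $\kappa$ sample sets determine it.

**(c)** If some layer is tight, generic $\kappa+1$ sample sets determine it. In this case, for almost all inputs, $\kappa$ sample sets fail to determine it on a non-empty open set of residuals.

*Proof.* At each $w$, the value and Jacobian of $\Phi_{l,S}$ are constrained only by oddness and (4). Transversality then decides the conditions of Proposition 4.1.1. See Appendix A.2. ∎

**Remark 4.3.** A bound independent of the wider network requires some assumption on $\theta$. Take $\theta=0$ and $L\ge2$, so that $T(\theta)=\{0\}$. In the wider network, choose linearly independent features in layer $L-1$. Set all later weights to zero except one row $w$ of $W'^{(L)}$. Then $T(\theta')=\mathbb R^D\sigma(w\cdot H'^{(L-1)})$. Whenever $kD<m'_{L-1}$, Borsuk–Ulam gives $w\ne0$ with $\theta'\in\mathcal C_{\mathbf S}\setminus\tau(0)$.

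At a tight layer, $\kappa$ sample sets give as many equations as unknowns, and extra isolated zeros can occur. The following theorem gives conditions under which all of them can be avoided.

**Theorem 4.3.2 (designed sample sets).** Suppose that no layer $l<L$ is tight and that $W^{(1)},\dots,W^{(L-1)}$ have full row rank. Then some $\kappa$ sample sets determine the lifting.

*Proof.* On a large compact set, we approximate a model map whose zero set is stably equal to $P_L$. We then add samples that have little effect near $P_L$ but dominate far away. See Appendix A.2. ∎

For $L=1$ both hypotheses are empty, which gives a complete answer.

**Corollary 4.3.3 (one hidden layer).** For $L=1$, the least number of sample sets that determine the lifting is $\lceil\max\{d/D,\,D/d\}\rceil$. In particular, some $S\in\mathcal S(\theta)$ has no sample-dependent lifted critical points if and only if $d=D$.

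## 5 Illustration

The toy network in [18, Section 5] has $d=m_1=D=1$. Here $\kappa=1$ and the hidden layer is tight. That paper finds a sample-dependent incoming weight near $0.1236$, which moves as the labels change. This is the behavior described by Theorem 4.3.1(c). Two generic sample sets of size at least $n_0=6$ share no such weight, and a suitably designed single set has none.

The table gives further examples, with all hidden layers widened. In the fourth row, the least number assumes that $W^{(1)}$ has full row rank.

| Widths $(m_0,\dots,m_{L+1})$ | $\kappa$ | Tight layer | Least number | Generic number |
|---|---|---|---|---|
| $(d,m,1)$ | $d$ | 1 | $d$ | $d+1$ |
| $(d,m,d)$ | 1 | 1 | 1 | 2 |
| $(784,256,64,10)$ | 26 | none | 26 | 26 |
| $(784,100,100,10)$ | 10 | 2 | 10 | 11 |
| $(10,100,100,784)$ | 10 | none | 10 | 10 |

Reversing the widths preserves $\kappa$ but can change the generic number. The reason is that the equations for outgoing weights are linear, so they cannot have extra isolated solutions.

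## 6 Conclusion and Discussion

For irreducible tanh networks, the sample-independent critical lifting is a finite intersection whose length is controlled by width ratios in the narrower network. We have found exactly the least number of sample sets that isolate it and the number of generic sample sets that determine it. We have also shown that unequal widths on the two sides of a widened layer force sample dependence for all labels.

One case remains undecided. If a tight layer exists and Theorem 4.3.2 does not apply, we know only that the least number of determining sample sets is $\kappa$ or $\kappa+1$. We also have not treated biases or other activations. Remark 4.1 shows that the activation can change the answer.

## A Appendix

### A.1 Preparing Lemmas

**Lemma A.1.1.** A function $f$ lies in $T$ if and only if $\mu(f)=0$ for every finite $\mu\perp T$. Consequently, $\theta'\in\tau(\theta)$ if and only if $H(\theta',\cdot)=H(\theta,\cdot)$ and $T(\theta')\subseteq T$.

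*Proof.* Evaluations of components span the dual of any finite-dimensional function space. So if $f\notin T$, some finite functional vanishes on $T$ but not on $f$. The second statement follows from Section 3.2. Neither irreducibility nor the choice of activation is used. ∎

Let $V_0$ be the space of linear functions on $\mathbb R^d$, and let $V_l=\operatorname{span}\{\sigma(z):z\in V_{l-1}\}$. Let $\mathcal A_l$ be the unital real algebra generated by $V_0,\dots,V_l$. For $z\in V_{l-1}$, we have $\sigma'(z)=1-\sigma(z)^2\in\mathcal A_l$.

We use the following theorem of Ax [3]. *If $y_1,\dots,y_s\in\mathbb C[[x_1,\dots,x_d]]$ have no constant terms and are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_s,\exp y_1,\dots,\exp y_s)$ has transcendence degree at least $s+\operatorname{rank}(\partial y_i/\partial x_j)$ over $\mathbb C$.*

**Lemma A.1.2.** Let $z_1,\dots,z_r\in V_{l-1}$ be non-zero and distinct up to sign. Then the $2r+1$ functions $1,\sigma(z_v),\sigma'(z_v)$ are linearly independent over $\mathcal A_{l-1}$.

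*Proof.* We use induction on $l$. The earlier cases give $V_j\cap\mathcal A_{j-1}=\{0\}$ for $1\le j<l$, so the sum $V_0+\dots+V_{l-1}$ is direct. Suppose that

$$
\alpha_0+\sum_v\big(\alpha_v\sigma(z_v)+\beta_v\sigma'(z_v)\big)=0 \tag{5}
$$

with coefficients in $\mathcal A_{l-1}$. Working downward from $j=l-1$, choose finitely generated additive groups $\Lambda_j\subset V_j$ such that:

- $\Lambda_{l-1}$ contains the $z_v$, and $\Lambda_0$ contains the coordinate functions;
- $\Lambda_j\subseteq\operatorname{span}\sigma(\Lambda_{j-1})$ for $j\ge1$;
- the coefficients in (5) are polynomials in $x$ and in the $\sigma(y)$ with $y\in\bigcup_{j<l-1}\Lambda_j$.

Together, $\mathbb Z$-bases of these groups form a $\mathbb Q$-independent family $y_1,\dots,y_s$. These functions vanish at $0$ and have Jacobian rank $d$. They all lie in the field $\mathbb C(x,\exp 2y_1,\dots,\exp 2y_s)$. By Ax's theorem applied to the $2y_i$, the $s+d$ generators of this field are algebraically independent.

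Let $t_1,\dots,t_b$ be the exponential generators that come from $\Lambda_{l-1}$. Let $\mathbb K$ be the field generated over $\mathbb C$ by the other generators. The coefficients in (5) lie in $\mathbb K$. Each $\exp 2z_v$ is a Laurent monomial in the $t_i$, and the exponent vectors are non-zero and distinct up to sign.

Substitute suitable integer powers of a single variable $t$ for the $t_i$, so that $\exp 2z_v$ becomes $t^{\nu_v}$ with the $|\nu_v|$ positive and distinct. Then (5) becomes the following identity in $\mathbb K(t)$:

$$
\alpha_0+\sum_v\left(\alpha_v\frac{t^{\nu_v}-1}{t^{\nu_v}+1}+\beta_v\frac{4t^{\nu_v}}{(t^{\nu_v}+1)^2}\right)=0 .
$$

If some pair $(\alpha_v,\beta_v)$ is non-zero, take the one with the largest $|\nu_v|$. At $t=\exp(\mathrm i\pi/|\nu_v|)$, its two fractions have poles of orders one and two, while all other non-zero terms are regular. This is impossible. So all pairs vanish, and then $\alpha_0=0$. ∎

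By induction over the layers, Assumption 3.1 now implies that the $Z_u^{(l)}$ in each hidden layer are non-zero and distinct up to sign. It also implies that the entries of each $H^{(l)}$ are linearly independent.

For a hidden layer $l$ and $w\in\mathbb R^p$, $c\in\mathbb R^q$, $C\in\mathbb R^{q\times p}$, define

$$
f_{w,c,C}=J\big[c\,\sigma(w\cdot h)+Ch\,\sigma'(w\cdot h)\big].
$$

Then

$$
\mu_S(f_{w,c,C})=c\cdot\Phi_{l,S}(w)+\langle C,\nabla\Phi_{l,S}(w)\rangle. \tag{6}
$$

**Lemma A.1.3.**

**(a)** Let $1\le l\le L+1$, $g\in\mathcal A_{l-1}^{m_l}$, and $v_j\in V_{j-1}^{m_j}$ for $j>l$. If $J^{(l)}g+\sum_{j>l}J^{(j)}v_j=0$, then $g$ and all $v_j$ vanish. In particular, the columns of $J^{(l)}$ are linearly independent functions.

**(b)** We have $f_{w,c,C}\in T$ exactly in the following cases:

- $w\notin P_l$, $c=0$ and $C=0$;
- $w=0$ and $C=0$;
- $w=\pm w_u$ and all columns of $C$ lie in $\mathbb Ra_u$.

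*Proof.* For $l\le L$, equation (2) gives

$$
J^{(l)}g+J^{(l+1)}v_{l+1}=J^{(l+1)}\tilde g,\qquad
\tilde g=v_{l+1}+\sum_ua_ug_u\sigma'(Z_u^{(l)})\in\mathcal A_l^{m_{l+1}}. \tag{7}
$$

(a) We use downward induction, the case $l=L+1$ being trivial. The induction hypothesis and (7) give $\tilde g=0$ and $v_j=0$ for $j>l+1$. Lemma A.1.2 gives $a_ug_u=0$ for all $u$. Since $a_u\ne0$, we get $g=0$, and hence $v_{l+1}=0$.

(b) Suppose that $f_{w,c,C}$ has the form (3). By repeated use of (7), the terms of index at most $l$ sum to $J^{(l)}g$ for some $g\in\mathcal A_{l-1}^{m_l}$. Part (a) at level $l+1$ then yields

$$
c\,\sigma(w\cdot h)+Ch\,\sigma'(w\cdot h)=B_{l+1}H^{(l)}+\sum_ua_ug_u\sigma'(w_u\cdot h).
$$

Compare coefficients using Lemma A.1.2. If $w\notin P_l$, we get $c=0$ and $Ch=0$. If $w=0$, we get $Ch=0$. If $w=\pm w_u$, we get $Ch=a_ug_u$. The entries of $h$ are independent, so the stated conditions follow. The converse is immediate from (2) and (3). ∎

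Let $F_l$ be the span of the entries of $H^{(l)}$, and let $G_l$ be the span of the columns of $J^{(l)}$. Both have dimension $m_l$. By (3), $T$ is spanned by the products $G_lF_{l-1}$. Define $F_l'$ and $G_l'$ in the same way for $\theta'$.

**Lemma A.1.4.** Suppose that $H(\theta',\cdot)=H(\theta,\cdot)$. Then each hidden $Z_u^{(l)}$ equals some $\pm Z_v'^{(l)}$. Moreover $F_l\subseteq F_l'$ and $G_l\subseteq G_l'$, with equality if layer $l$ is not widened.

*Proof.* Let $z\in V_{l-1}\setminus\{0\}$. By Lemma A.1.2, each $y\in V_l$ has a well-defined coefficient $[y:z]$ of $\sigma(z)$, where $\sigma(-z)$ counts as $-\sigma(z)$. For any network with $L$ hidden layers, define the signed sum of columns

$$
\delta_l(z)=\sum_{v:\,Z_v^{(l)}=z}J_v^{(l)}-\sum_{v:\,Z_v^{(l)}=-z}J_v^{(l)}.
$$

Since $\sigma'$ is even, (2) gives $\delta_l(z)=\sigma'(z)\sum_i[Z_i^{(l+1)}:z]\,J_i^{(l+1)}$. Therefore

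$$
\delta_L(z)=\sigma'(z)\big([H_i:z]\big)_{i=1}^D,\qquad
\delta_l(z)=\sigma'(z)\sum_{\pm y}[y:z]\,\delta_{l+1}(y)\quad(l<L).
$$

The last sum takes one representative from each pair $\pm y$ in $V_l\setminus\{0\}$, and it has finitely many non-zero terms. By downward induction, $\delta_l$ depends only on the output function.

For $\theta$, we have $\delta_l(Z_u^{(l)})=J_u^{(l)}\ne0$. So the corresponding sum for $\theta'$ is non-empty and equals $J_u^{(l)}$. This proves the first claim and both inclusions. When $m_l'=m_l$, equality follows by comparing dimensions. ∎

The next lemma is a form of the finite witness principle [1, 14].

**Lemma A.1.5.** Let $f:\mathbb R^r\times\mathbb R^d\to\mathbb R^D$ be analytic and let $n>r$. For almost every $X=(x_i)_{i=1}^n$, the following holds for all $\lambda$: if $f(\lambda,x_i)=0$ for all $i$, then $f(\lambda,\cdot)\equiv0$.

*Proof.* Replacing $f$ by $|f|^2$, we may assume that it is scalar. Suppose that $f(\lambda,\cdot)\not\equiv0$ vanishes at every $x_i$. Then there are multi-indices $\alpha_i$ with $\partial_x^{\alpha_i}f(\lambda,x_i)=0$ and $\nabla_x\partial_x^{\alpha_i}f(\lambda,x_i)\ne0$. For fixed $(\alpha_i)$, these conditions define a manifold of pairs $(\lambda,X)$ of dimension $r+nd-n<nd$. Its projection to the $X$ variables has measure zero, and there are countably many choices of $(\alpha_i)$. ∎

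We also need a standard consequence of the Borsuk–Ulam theorem.

**Lemma A.1.6.** The zero set of an odd analytic map $\mathbb R^a\to\mathbb R^b$ has dimension at least $\max\{a-b,0\}$.

*Proof.* The zero set contains $0$, so assume $a>b$. Suppose that its dimension is less than $a-b$. By transversality, almost every linear subspace of dimension $b+1$ meets it in a countable set. But by Borsuk–Ulam, each such subspace contains zeros of every norm. ∎

In the last two lemmas we take $l=L$ and assume that $W^{(1)},\dots,W^{(L-1)}$ have full row rank. Each $H^{(j)}$ with $j<L$ is then a submersion at $0$. For a finite functional $\mu$, we write $\Phi^\mu(w)=\sum_i\sigma(w\cdot h(x_i))e_i$.

We use the classical expansion

$$
\tanh s=\sum_{n\ge0}\frac{2s}{\lambda_n^2+s^2},\qquad\lambda_n=(n+\tfrac12)\pi. \tag{8}
$$

It shows that, for odd $M$, the Taylor coefficient $\sigma_M$ of $s^M$ in $\tanh s$ satisfies $|\sigma_M|=2\sum_n\lambda_n^{-M-1}\ge2^{-M}$.

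**Lemma A.1.7 (approximation on compact sets).** Let $Q\subset\mathbb R^p$ be a compact parallelepiped, symmetric about $0$, with $P_L$ in its interior. Let $Y$ be the Banach space of odd $C^2$ maps $Q\to\mathbb R^D$. Let $Y_0$ be the subspace defined by $\Psi(w_u)=0$ and $a_u^{\mathsf T}\nabla\Psi(w_u)=0$ for all $u$. Then the maps $\Phi^\mu$ with $\mu$ finite and $\mu\perp T$ are dense in $Y_0$.

*Proof.* These maps form a subspace of $Y_0$ by (4). Let $\Lambda\in Y^*$ vanish on them. By Hahn–Banach, it suffices to show that $\Lambda$ vanishes on $Y_0$.

Define $A:\mathbb R^p\to\mathbb R^D$ by

$$
e\cdot A(\xi)=\Lambda\big(w\mapsto\sigma(w\cdot\xi)e\big).
$$

Since $Q$ is compact, $A$ is analytic on all of $\mathbb R^p$. We have $\mu(A\circ h)=\Lambda(\Phi^\mu)$, so Lemma A.1.1 gives

$$
A\circ h=\sum_jJ^{(j)}B_jH^{(j-1)}. \tag{9}
$$

*Step 1: $B_j=0$ for $j<L$.* Otherwise, let $j<L$ be the least index with $B_j\ne0$. Both sides of (9) are analytic functions of $y=H^{(j-1)}$, whose range contains an open set. Hence the identity holds for all $y\in\mathbb R^{m_{j-1}}$.

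Put $\eta=\sigma(W^{(j)}y)$. The left side of (9) and the terms of index above $j$ are functions of $\eta$ that are analytic on all of $\mathbb R^{m_j}$. So is $J^{(j)}$, because $\sigma'=1-\sigma^2$. Let $U$ be any right inverse of $W^{(j)}$, and take $y=U\operatorname{artanh}\eta$. On $(-1,1)^{m_j}$ we obtain

$$
\sum_v\beta_v(\eta)\operatorname{artanh}\eta_v=\alpha(\eta),
$$

where $\beta_v$ is column $v$ of $J^{(j)}B_jU$, and $\alpha$ and the $\beta_v$ are analytic on $\mathbb R^{m_j}$.

Suppose that some $\beta_v\not\equiv0$. Fix the other coordinates in $(-1,1)$ so that $\beta_v$ remains a non-zero function of $\eta_v$. Then $\operatorname{artanh}\eta_v$ is a quotient of two functions analytic near $\eta_v=1$, which contradicts its logarithmic growth. Hence $J^{(j)}B_jU=0$, and $B_jU=0$ by Lemma A.1.3(a). The ranges of all right inverses span $\mathbb R^{m_{j-1}}$, so $B_j=0$, a contradiction.

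*Step 2: identifying $\Lambda$.* By Step 1, there are vectors $c_u$ and $b_u$ such that, for $\xi$ near $0$,

$$
A(\xi)=\sum_u\big[c_u\sigma(w_u\cdot\xi)+a_u\sigma'(w_u\cdot\xi)\,b_u\cdot\xi\big].
$$

Put $\Lambda_0(\Psi)=\sum_u[c_u\cdot\Psi(w_u)+a_u^{\mathsf T}\nabla\Psi(w_u)b_u]$. Then $\Lambda-\Lambda_0$ vanishes on $w\mapsto\sigma(w\cdot\xi)e$ for all $e$ and all small $\xi$.

Differentiate in $\xi$ at $0$. Since $\sigma_M\ne0$ for odd $M$, the functional $\Lambda-\Lambda_0$ vanishes on all odd polynomial maps. These are dense in $Y$. So $\Lambda=\Lambda_0$, which vanishes on $Y_0$. ∎

**Lemma A.1.8 (samples that act only on large weights).** Let $\xi\in\mathbb R^p$ and $e\in\mathbb R^D$. For every sufficiently large $\rho$ and every $\eta>0$, there is a finite $\mu\perp T$ such that

$$
\Phi^\mu(w)=b(\xi\cdot w)\,e+\Gamma(w),\qquad\|\Gamma\|_{C^2(\mathbb R^p)}<\eta .
$$

Here $b$ is odd, $b\ge0$ on $[0,\infty)$, $\|b\|_{C^2[-\rho,\rho]}<\eta$, and $b>1/\eta$ on $[4\rho,\infty)$.

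*Proof.* Put $g_0=\tanh$ and $g_{r+1}(s)=g_r(s)-2^{-2r-1}g_r(2s)$. Induction from (8) gives

$$
g_r(s)=\Big(\prod_{i=1}^r(4^i-1)\Big)\sum_{n\ge0}\frac{2s^{2r+1}}{\prod_{i=0}^r(\lambda_n^2+4^is^2)}.
$$

So $g_r$ is positive on $(0,\infty)$ and vanishes at $0$ to order exactly $M=2r+1$. The recursion also shows that its limit at $+\infty$ is positive. Normalize it to

$$
g(s)=\sum_{i=0}^r\beta_i\sigma(2^is)=s^M+O(s^{M+2}).
$$

Then $\sum_i\beta_i2^{ij}$ equals $0$ for odd $j<M$ and equals $1/\sigma_M$ for $j=M$.

The odd map $h$ restricts to a local diffeomorphism at $0$ on some $p$-dimensional linear subspace. Hence there is an odd analytic curve $\gamma$ with $h(\gamma(s))=s\xi$ for small $s$. For small $\varepsilon>0$, define

$$
\tilde\mu(f)=(2\rho\varepsilon)^{-M}\sum_i\beta_i\,e\cdot f(\gamma(2^i\varepsilon)).
$$

Then $\Phi^{\tilde\mu}(w)=b(\xi\cdot w)e$, where $b(s)=(2\rho\varepsilon)^{-M}g(\varepsilon s)$.

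As $\varepsilon\to0$, the function $b$ tends to $(s/2\rho)^M$ in $C^2[-\rho,\rho]$. The function $g$ is increasing near $0$ and bounded below by a positive constant on each $[s_0,\infty)$ with $s_0>0$. So, for small $\varepsilon$, we have $\inf_{s\ge4\rho}b(s)=b(4\rho)$, which tends to $2^M$.

Fix a basis $(f_\alpha)$ of $T$. Each $e\cdot f_\alpha\circ\gamma$ is odd and analytic near $0$. Its $M$-th Taylor coefficient $t_{\alpha,M}$ is at most $C_0^M$ in absolute value, where $C_0$ does not depend on $M$ or $\rho$. For $\rho\ge2C_0$,

$$
\lim_{\varepsilon\to0}|\tilde\mu(f_\alpha)|=\frac{|t_{\alpha,M}|}{(2\rho)^M|\sigma_M|}\le2^{-M}.
$$

Fix finite functionals $\mu_\alpha$ dual to this basis, and put $\mu=\tilde\mu-\sum_\alpha\tilde\mu(f_\alpha)\mu_\alpha$. Then $\mu\perp T$ and $\Gamma=-\sum_\alpha\tilde\mu(f_\alpha)\Phi^{\mu_\alpha}$. Each $\Phi^{\mu_\alpha}$ has finite $C^2(\mathbb R^p)$ norm. All claims follow by taking first $M$ large and then $\varepsilon$ small. ∎

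### A.2 Proof of Results

**Proof of Proposition 4.1.1.**

(a) In each of the three cases, (2) and (3) give

$$
T(\theta[w,c])=T+\{f_{w,\tilde c,\,cb^{\mathsf T}}:\tilde c\in\mathbb R^q,\ b\in\mathbb R^p\}.
$$

The first claim follows from (6). The second follows from Lemmas A.1.1 and A.1.3(b).

*Necessity in (b) and (c).* By (a), a zero $w\notin P_l$ of $\Phi_l$ gives $\theta[w,0]\in\mathcal C_{\mathbf S}\setminus\tau(\theta)$. If such zeros tend to $w_*\in P_l$, these parameters tend to $\theta[w_*,0]\in\tau(\theta)$.

Now suppose that $(\mathrm{Out}_l)$ fails. By (4), $\mathbb Ra_u\subseteq\mathcal N_l(w_u)$. So there is $c\in\mathcal N_l(w)$ with either $w=0$ and $c\ne0$, or $w=w_u$ and $c\notin\mathbb Ra_u$. The points $\theta[w,\varepsilon c]\in\mathcal C_{\mathbf S}\setminus\tau(\theta)$ tend to $\theta[w,0]\in\tau(\theta)$.

*Sufficiency in (b).* Let $\theta'\in\mathcal C_{\mathbf S}$. We show that $F_l'=F_l$ and $G_l'=G_l$ for all $l$. By Lemma A.1.4, only widened layers need an argument.

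First proceed upward from $F_0'=F_0$. Suppose that $F_{l-1}'=F_{l-1}$. Then each $Z_v'^{(l)}$ has the form $w\cdot h$. Since $G_{l+1}\subseteq G_{l+1}'$,

$$
Jc\,\sigma(w\cdot h)\in T(\theta')\qquad\text{for every }c\in\mathbb R^q. \tag{10}
$$

Criticality gives $\Phi_l(w)=0$, and $(\mathrm{In}_l)$ gives $w\in P_l$. Hence $F_l'=F_l$.

Next proceed downward from $G_{L+1}'=G_{L+1}$. Suppose that $G_{l+1}'=G_{l+1}$. By (2), each column of $J'^{(l)}$ has the form $Jc\,\sigma'(w\cdot h)$ with $w\in P_l$. Its products with the entries of $h$ lie in $T(\theta')$, so $c\in\mathcal N_l(w)=\mathcal N_l(-w)$. By $(\mathrm{Out}_l)$, the column is zero or a multiple of a column of $J^{(l)}$. Hence $G_l'=G_l$.

It follows that $T(\theta')=T$, and $\theta'\in\tau(\theta)$ by Lemma A.1.1.

*Sufficiency in (c).* Let $\theta_i'\in\mathcal C_{\mathbf S}$ tend to $\theta_*'\in\tau(\theta)$. We repeat the upward pass for all large $i$. At a widened layer, a given neuron of $\theta_i'$ has pre-activation $w^i\cdot h$ with $\Phi_l(w^i)=0$. The entries of $h$ are independent, so $w^i\to w^*$, where $w^*\cdot h$ is the pre-activation of that neuron at $\theta_*'$.

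Apply (10) to $\theta_*'$. Since $T(\theta_*')\subseteq T$, Lemma A.1.3(b) gives $w^*\in P_l$. This zero is isolated, so $w^i=w^*$ for large $i$, and the pass continues. The downward pass is unchanged. Hence $\theta_i'\in\tau(\theta)$ for all large $i$. ∎

**Proof of Theorem 4.2.2.**

*Lower bound.* Keep the weights of $\theta$, and set to zero all weights from new neurons to old neurons or outputs. Then $J'^{(l)}=(J^{(l)},0)$. Such a parameter lies in $\mathcal C_{\mathbf S}$ exactly when the incoming weight $w$ of every new neuron in each layer $l$ satisfies

$$
\mu_{S_j}\big(J^{(l+1)}c\,\sigma(w\cdot H'^{(l-1)})\big)=0\qquad\text{for all }c\text{ and }j.
$$

For fixed earlier layers, these are $km_{l+1}$ odd analytic equations in $w\in\mathbb R^{m'_{l-1}}$. By Lemma A.1.6, the choices for layer $l$ form a set of dimension at least $K_l\max\{m'_{l-1}-km_{l+1},0\}$.

These dimensions add over the layers. Indeed, suppose that an analytic set has fibers of dimension at least $t$ over every point of an $s$-dimensional analytic manifold. Sard's theorem, applied to the strata of its part over that manifold, shows that it has dimension at least $s+t$.

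*Upper bound.* Consider any $\theta'$ with the same output function as $\theta$. In each hidden layer, group the non-zero pre-activations into classes up to sign. By Lemma A.1.4, there are $m_l$ classes represented by the $Z_u^{(l)}$, and $g_l\le K_l$ further classes. Choose representatives, listing the $Z_u^{(l)}$ first, and let $\tilde H^{(l)}$ be the vector of their activations.

Then $H'^{(l)}=E_l\tilde H^{(l)}$, where $E_l$ is the injective $m_l'\times(m_l+g_l)$ matrix of signed class indicators. Put $g_0=g_{L+1}=0$, and let $E_0$ and $E_{L+1}$ be identity matrices. There are finitely many patterns $(E_l)$.

By Lemma A.1.2, the parameters with a given pattern are exactly those satisfying

$$
W'^{(l)}E_{l-1}=E_l\tilde W^{(l)}\qquad(1\le l\le L+1)
$$

for some matrices $\tilde W^{(l)}$ whose first $m_l$ rows are $(W^{(l)},0)$ and whose rows, for $l\le L$, are non-zero and distinct up to sign. These parameters form an open subset $\mathcal M$ of an affine space of dimension

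$$
\sum_{l=1}^L\big[g_l(m_{l-1}+g_{l-1})+(K_l-g_l)m'_{l+1}\big].
$$

Consider the $\sum_lg_lm_{l+1}$ functions $J_i^{(l+1)}\tilde H_v^{(l)}$ with $v>m_l$. They depend analytically on $\theta'\in\mathcal M$. They lie in $T(\theta')$ by Lemma A.1.4, and they are independent modulo $T$ by Lemma A.1.3(a).

Let $n>2N'$. By Lemma A.1.5, evaluation at almost every $X$ is injective on $T(\theta')$ for all $\theta'$ simultaneously. For such inputs, the values of the $\mu_{S_j}$ on the functions above can be prescribed arbitrarily by residuals in $\prod_j\mathcal E(X_j)$. These values must vanish on $\mathcal C_{\mathbf S}$. By parametric transversality, for almost all residuals,

$$
\dim(\mathcal C_{\mathbf S}\cap\mathcal M)\le
\sum_l\big[g_l(m_{l-1}-km_{l+1})+(K_l-g_l)m_{l+1}\big]
+\sum_l\big[g_lg_{l+1}+(K_l-g_l)K_{l+1}\big]
$$

whenever this intersection is non-empty. By the hypothesis on the widths, the first sum is at most $\sum_lK_l(m_{l-1}-km_{l+1})$. The second is at most $\sum_lK_lK_{l+1}$. The total of these two bounds equals the lower bound. ∎

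**Proof of Theorem 4.3.1.**

Call inputs $X$ *rich* if, for every hidden layer and every $w\in\mathbb R^p$, evaluation at $X$ is injective on $T+\{f_{w,c,C}:c\in\mathbb R^q,\ C\in\mathbb R^{q\times p}\}$. For each layer, these functions form an analytic family with $N+p+q+pq<n_0$ parameters. By Lemma A.1.5, almost every $X$ of size $n\ge n_0$ is rich.

For rich $X$, every linear functional on the space above that vanishes on $T$ is given by residuals in $\mathcal E(X)$. By (6) and Lemma A.1.3(b), the linear map from $\mathcal E(X)$ to the pair $(\Phi_{l,S}(w),\nabla\Phi_{l,S}(w))$ therefore has image

$$
\begin{cases}
\mathbb R^q\times\mathbb R^{q\times p},&w\notin P_l,\\
\{0\}\times\mathbb R^{q\times p},&w=0,\\
\{0\}\times\{B:a_u^{\mathsf T}B=0\},&w=w_u.
\end{cases} \tag{11}
$$

Fix rich $X_1,\dots,X_k$ with $k\ge\kappa$, and fix a widened layer. Then $kp\ge q$ and $kq\ge p$.

*Outgoing weights.* Place the $k$ Jacobians side by side to form a $q\times kp$ matrix. By (11), for almost all residuals this matrix has rank $q$ at $0$ and rank $q-1$ at each $w_u$. This is $(\mathrm{Out}_l)$.

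*Incoming weights.* By (11), the map $(w,\text{residuals})\mapsto\Phi_l(w)$ is a submersion wherever $w\notin P_l$. By parametric transversality, for almost all residuals, $0$ is a regular value of $\Phi_l$ on $\mathbb R^p\setminus P_l$.

If $kq>p$, there are then no zeros outside $P_l$, which is $(\mathrm{In}_l)$. If $kq=p$, the zero set of $\Phi_l$ is countable. Being analytic, it is also locally connected, and so it is discrete.

The equality $kq=p$ occurs only when $k=\kappa$ and the layer is tight. Proposition 4.1.1 now gives (a), (b) and the first statement of (c).

Finally, let $k=\kappa$, let layer $l$ be tight, and fix $w_*\notin P_l$. By (11), we can choose residuals for which $\Phi_l(w_*)=0$ and the square matrix $\nabla\Phi_l(w_*)$ is invertible. By the implicit function theorem, a zero outside $P_l$ persists for all nearby residuals. So $(\mathrm{In}_l)$ fails on a non-empty open set. ∎

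**Proof of Theorem 4.3.2.**

By Theorem 4.3.1(b), we may assume that layer $L$ is tight. Take $l=L$ and $k=\kappa$, so that $p=kD$. Identify $\mathbb R^p$ with $(\mathbb R^D)^k$, and write $[\,\cdot\,]_1$ for the first block.

*Step 1: a stable model.* Choose an invertible $p\times p$ matrix $\Xi$, with rows $\xi_\nu$, such that $a_u\cdot[\Xi w_u]_1\ne0$ for all $u$. Choose a smooth even function $\chi\ge0$ that equals $1$ near $0$ and outside a compact set, vanishes exactly at the points $\pm w_u$, and has positive definite Hessian there. Put

$$
\Psi(w)=\chi(w)\,\Xi w,\qquad Q_\rho=\{w:\max_\nu|\xi_\nu\cdot w|\le\rho\}.
$$

Each index $\nu$ specifies a block and a coordinate vector of $\mathbb R^D$. Fix $\rho\ge1$ so large that $\chi=1$ outside the interior of $Q_\rho$, and that Lemma A.1.8 applies to each $\xi_\nu$ with its coordinate vector.

There is $\delta\in(0,\tfrac14)$ with the following property:

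> If $\Phi$ is odd, its blocks satisfy (4), and $\|\Phi-\Psi\|_{C^2(Q_\rho)}<2\delta$, then $\Phi^{-1}(0)\cap Q_\rho=P_L$.

Indeed, on a fixed ball about $0$, such a map is $C^1$-close to $w\mapsto\Xi w$ and hence injective. On a fixed ball about $w_u$, the function $a_u\cdot[\Phi]_1$ has definite Hessian, because $a_u\cdot[\Psi]_1$ does. Its value and gradient vanish at $w_u$ by (4), so it has no other zero in that ball. Oddness handles $-w_u$. On the rest of $Q_\rho$, the function $|\Psi|$ has a positive lower bound.

*Step 2: realizing the model.* Both $\Psi$ and $\nabla\Psi$ vanish at each $w_u$. So Lemma A.1.7 applies to each block of $\Psi$. It gives $k$ finite functionals vanishing on $T$ whose combined map $\Phi^0$ satisfies $\|\Phi^0-\Psi\|_{C^2(Q_{4\rho})}<\delta$. This map is bounded on $\mathbb R^p$.

For each $\nu$, add the functional from Lemma A.1.8 to the corresponding block. The resulting functionals $\mu_1,\dots,\mu_k$ vanish on $T$, and their combined map is

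$$
\Phi(w)=\Phi^0(w)+\big(b_\nu(\xi_\nu\cdot w)\big)_{\nu=1}^p+\Gamma(w),\qquad\|\Gamma\|_{C^2(\mathbb R^p)}\le p\eta .
$$

For sufficiently small $\eta$, the following hold.

- On $Q_\rho$, we have $\|\Phi-\Psi\|_{C^2}<2\delta$.
- For $w\in Q_{4\rho}\setminus Q_\rho$, choose $\nu$ with $|\xi_\nu\cdot w|>\rho$. The terms $\Psi_\nu(w)=\xi_\nu\cdot w$ and $b_\nu(\xi_\nu\cdot w)$ do not have opposite signs. Hence coordinate $\nu$ of $\Phi(w)$ has absolute value at least $\rho-\delta-p\eta>\tfrac12$.
- For $w\notin Q_{4\rho}$, some coordinate of $\Phi(w)$ has absolute value at least $1/\eta-\sup|\Phi^0|-p\eta>\tfrac12$.

By Step 1, $(\mathrm{In}_L)$ holds.

*Step 3: the remaining conditions.* Enlarge the inputs of each $\mu_j$ to rich inputs $X_j$, giving the added points zero residuals. A small change of residuals within $\prod_j\mathcal E(X_j)$ preserves (4) and changes $\Phi$ only slightly in $C^2(\mathbb R^p)$. By the bounds above, it preserves $(\mathrm{In}_L)$.

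By the proof of Theorem 4.3.1, almost every such change also gives $(\mathrm{Out}_l)$ at all widened layers. It gives $(\mathrm{In}_l)$ at all widened layers $l<L$ as well, since none of them is tight. Proposition 4.1.1(b) shows that the resulting $\kappa$ sample sets determine the lifting. ∎
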